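# Transformers on Markov Data: Constant Depth and Logarithmic Precision Suffice for Every Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constant-depth transformers can represent the conditional $k$-gram model, the in-context maximum likelihood predictor for $k$th-order Markov sources. Existing constructions store the last $k$ symbols in one token, so their width or precision grows linearly in $k$. We remove this cost. For sequence length $T$ and every $k<T$, a causal softmax transformer of constant depth, polylogarithmic width and $O(\log T)$ precision represents the conditional $k$-gram at every position of every input. The same resources suffice for the $\infty$-gram, which conditions on the longest suffix seen before. The proof is a deterministic constant-round algorithm that names all substrings while respecting the causal mask. In contrast, two-layer transformers need size $\Omega(\min\{k,T/k\})$, as do deeper transformers whose intermediate attention patterns depend only on position.

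## 1 Introduction

Language models often predict a token by finding earlier occurrences of the current context and reading what followed them. The circuits responsible are called induction heads (Olsson et al., 2022). Markov sources give a precise setting for studying them (Edelman et al., 2024; Nichani et al., 2024). For a source of order $k$, the model should match the last $k$ symbols and output the conditional $k$-gram.

Rajaraman et al. (2024) proved that three single-head layers can do this for every $k$, and Ekbote et al. (2025) reduced the depth to two. Both constructions encode a context in the digits of a number and use $O(k+\log T)$ bits of precision. Other constructions use $k$ heads or dimension of order $k$. In each case, matching a longer passage takes a proportionally larger model. Long matches are common in repetitive data, and predictors of unbounded order exploit them (Cleary and Teahan, 1997; Liu et al., 2024). This leads to our question.

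> *Must the size of a constant-depth transformer grow with the order of the model it represents?*

We define *size* as $LHdp$, the product of depth, heads per layer, dimension and precision. Our contributions are the following.

1. Constant depth and size $\operatorname{polylog}T$ suffice for every order $k$ (Theorem 4.1).
2. The same holds for the $\infty$-gram, whose order depends on the input and is unbounded (Theorem 4.2).
3. For $k\le\sqrt T$, two layers need size $\Omega(k)$. So does any depth, if the intermediate attention patterns ignore the input, as they do in the earlier constructions (Theorem 5.1).

| Construction | Layers | Heads | Dimension | Precision |
|---|---|---|---|---|
| Rajaraman et al., attention-only | $2$ | $k$ | $O(k)$ | $O(\log T)$ |
| Rajaraman et al., attention-only | $O(\log k)$ | $1$ | $O(k)$ | $O(\log T)$ |
| Rajaraman et al., standard | $3$ | $1$ | $O(1)$ | $O(k+\log T)$ |
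| Ekbote et al. | $2$ | $1$ | $O(1)$ | $O(k+\log T)$ |
| **This paper, including $k=\infty$** | $O(1)$ | $\operatorname{polylog}T$ | $\operatorname{polylog}T$ | $O(\log T)$ |

**Notation.** The alphabet $[S]=\{1,\dots,S\}$ is fixed. Constant factors in widths and precisions may depend on $S$, but depths and exponents do not. We write $x[a,b]=(x_a,\dots,x_b)$ and set $x_j=0$ for $j\le0$.

### 1.1 Related work

D'Angelo et al. (2026) study how induction heads interpolate between orders, using $k$ copying heads. Jelassi et al. (2024) copy strings by matching $n$-grams, provided none repeats. Guo et al. (2026) copy arbitrary strings by addressing positions instead of contents. Sanford et al. (2024b) give a one-layer lower bound for induction heads. Our lower bound follows their communication approach, and that of Chen et al. (2024).

Suffix arrays and synchronizing sets can be built in constantly many rounds of massively parallel computation (*Stringology in MPC*, 2026). That model has polynomial memory per machine and two-way communication. The simulation of Sanford et al. (2024a) turns its algorithms into unmasked transformers of polynomial width. We need polylogarithmic width and an answer at every position under the causal mask.

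We borrow several ideas. Our anchors are related to synchronizing sets (Kempa and Kociumaka, 2019), and use window minima (Schleimer et al., 2003) and deterministic coin tossing (Cole and Vishkin, 1986). Our dictionary has the two levels of Fredman et al. (1984), and uses the expander of Kalev and Ta-Shma (2022). Splitting the past into static groups goes back to Bentley and Saxe (1980). Splitting a tree into paths by subtree size appears in Harel and Tarjan (1984).

## 2 Preliminaries

### 2.1 The conditional $k$-gram

For $1\le i<n$, let $\operatorname{lcs}(i,n)$ be the length of the longest common suffix of $x[1,i]$ and $x[1,n]$.

**Definition 2.1.** For $k\ge1$ and $a\in[S]$, let
$$N_a(n,k)=\#\{i<n:\operatorname{lcs}(i,n)\ge k,\ x_{i+1}=a\}.$$
The *conditional $k$-gram* gives $a$ the probability $N_a(n,k)/\sum_bN_b(n,k)$, and is defined when the denominator is positive. The *$\infty$-gram* is the conditional $k^*(n)$-gram for $k^*(n)=\max_{i<n}\operatorname{lcs}(i,n)$, and is defined when $k^*(n)\ge1$.

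A head is a *$k$th-order induction head* if its attention from $n$ is uniform, up to error $1/T$, on $\{i+1:i<n,\ \operatorname{lcs}(i,n)\ge k\}$ whenever this set is nonempty.

### 2.2 Transformer architecture

We use causal attention with relative position encodings, as in Rajaraman et al. (2024). States $\mathbf z_n\in\mathbb R^d$ start as symbol embeddings. At position $n$, a head averages the values $W_V(\mathbf z_i+\mathbf p^V_{n-i})$ over $i\le n$, using the softmax of the scores
$$\langle W_K(\mathbf z_i+\mathbf p^K_{n-i}),\,W_Q\mathbf z_n\rangle .$$
A layer adds a linear function of its $H$ head outputs to $\mathbf z_n$. It then applies $\mathbf z\mapsto\mathbf z+W_2\operatorname{ReLU}(W_1\mathbf z)$, with $d\times d$ matrices. The prediction is a linear readout followed by ReLU. Our constructions need no layer normalization.

**Definition 2.2.** A *$p$-bit execution* may replace each head output and each layer output by any vector within $2^{-p}$ of it in maximum norm. A transformer *represents* a predictor at length $T$ with precision $p$ if its parameters are multiples of $2^{-p}$ bounded by $2^p$, and every $p$-bit execution on every input of length at most $T$ satisfies two conditions:

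- All states, scores and values are bounded by $2^p$.
- The prediction has error at most $1/T$ wherever the predictor is defined.

## 3 Warming up: Naming a context

A sequence contains at most $T$ contexts of length $k$, so $O(\log T)$ bits can distinguish them. Suppose position $n$ holds a short *name* $F(n)$, with $F(i)=F(n)$ exactly when $\operatorname{lcs}(i,n)\ge k$. A first-order induction head on the names then computes the conditional $k$-gram.

There are two classical ways to obtain names. Doubling (Karp et al., 1972) names a string from the names of its halves, and takes $\log k$ rounds. Fingerprinting (Karp and Rabin, 1987) hashes all contexts at once. However, any fixed short hash makes some contexts collide, and the input may contain both.

The hash must therefore adapt to the input in constantly many rounds. The mask adds a constraint: only $m$ positions have seen all of the last $m$ symbols, so little work can be spent on them.

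## 4 Understanding the role of depth: Constructions for every order

There are absolute constants $L$ and $C$ for which the following theorems hold.

**Theorem 4.1.** *For all $1\le k<T$, the conditional $k$-gram is represented at length $T$ by a transformer with $L$ layers, $H,d=O(\log^CT)$ and precision $O(\log T)$. Its last layer is a $k$th-order induction head.*

**Theorem 4.2.** *For all $T\ge2$, the $\infty$-gram is represented at length $T$ by a transformer with $L$ layers, $H,d=O(\log^CT)$ and precision $O(\log T)$.*

**Remark 4.3.** The constants are large and have not been optimized. Earlier constructions remain smaller for $k=O(\log T)$, while for $k=T^{\Omega(1)}$ the improvement in size is exponential. As in earlier work, the position encodings have $O(Td)$ parameters. Some are chosen by the probabilistic method, and one choice works for all inputs.

### 4.1 Proof sketch

**Attention as a shared table (Appendix A).** Positions post key–value pairs, and later positions obtain minima and weighted sums of the values under a key. It suffices to design a constant-round algorithm with polylogarithmic work per position.

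**Anchors (Appendix B).** At each scale $w$, a local rule marks at most two of any $w$ consecutive positions. If two strings agree for a while and then branch, one of them has a marked position, or *anchor*, near the branching point. The reason is that the difference of their Toeplitz matrices is triangular, so one of the matrices has large rank.

**Perfect hashing (Appendix C).** We name the short pieces around the anchors. Each piece chooses its least loaded bucket in an expander. Few distinct pieces can have only heavy buckets, so we can afford a large search for a collision-free hash within those buckets. Older parts of the input are indexed in larger groups, because more positions have seen them. A substring is then named by the pieces at geometrically spaced distances from its two ends.

**Unbounded order (Appendix D).** Exact names reduce longest-suffix matching to matching at a sparse set of positions. There are few enough of these that we can examine every suffix length at each one.

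## 5 Lower bounds on transformer size

In this section the feedforward networks may be replaced by arbitrary position-wise maps, including layer normalization. Call a layer *position-only* if its attention weights are fixed functions of the two positions and the head. Rajaraman et al. (2024) assume this of every layer but the last in their conditional lower bounds.

**Theorem 5.1.** *Let $S\ge3$, and let $\min\{k,T/k\}$ exceed a sufficiently large constant. Suppose a transformer represents the conditional $k$-gram, or the $\infty$-gram, at length $T$ with precision $p$.*

*(a) If $L=2$, or more generally if layers $2,\dots,L-1$ are position-only, then $LHdp=\Omega(\min\{k,T/k\})$.*

*(b) In all cases, $dp+\log(LH)=\Omega(\min\{k,\log(T/k)\})$.*

The proof is in Appendix E. These bounds concern the prediction itself and do not assume that an induction head is used.

For $\log T\le k\le\sqrt T$, part (a) matches the size of the two-layer construction of Ekbote et al. (2025). In the same range, Theorem 4.1 and part (b) show that the optimal size at a larger constant depth is $(\log T)^{\Theta(1)}$. For the $\infty$-gram, two layers need size $\Omega(\sqrt T)$.

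## 6 Conclusion

A constant-depth transformer can match contexts of any length on all inputs with polylogarithmic size. For long contexts, this requires more than two layers and an intermediate attention pattern that depends on the input. We do not know the least depth that suffices, or whether one head and constant dimension are enough at logarithmic precision. Our results concern representation and make no claim about what training finds.

# Appendix

**Notation.** Put $\lambda=\log_2T$ and $R=5\lambda$. "Polylog" means $\lambda^{O(1)}$. A *dyadic interval* is an integer interval $((j-1)2^h,j2^h]$ with $j\ge1$. A *scale* is a power of two $w\le T/4$, and a *block* at that scale is a dyadic interval of length $w$. When describing programs, we take $T$ to be a power of two that is at least a large constant $T_0(S)$. Lemma A.2 removes this restriction.

## A Programs that transformers can run

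### A.1 Causal programs

Fix a prime $q\in(T^3,2T^3]$. For each scale $w$, fix positive integers $r_0,\dots,r_{4w-1}\le T^3$, to be chosen in Lemma B.2, and put
$$g_w(t)=\sum_{j<4w}r_jx_{t-j}.$$

A *causal program* has processors $1,\dots,T$ and constantly many rounds. Processor $t$ has polylog memory and initially knows $t$ and $x_t$. In each round it applies a constant-depth, polylog-size threshold circuit, common to all processors. Such circuits can compare, divide, and take sums and products of polylog many polylog-bit integers (Hesse et al., 2002).

In each round, processor $t$ may also *post* polylog many pairs $(\text{key},v)$, with polylog-bit keys and integers $0\le v<q$. It may ask polylog many of the following queries.

- **Min:** the least $v$ posted in earlier rounds under a given key by processors $i\in[a,b]$, where $b\le t$, or a report that there is none.
- **Sum:** the sum of $vy^i$ modulo $q$ over the same posts, for a given $1\le y\le T\cdot\text{polylog}$.
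- **Pow:** a given power of such a $y$ modulo $q$.
- **Filter:** the integer $g_w(t)$, if $t\ge4w$.

Maxima are obtained by posting $q-1-v$, and counts by taking $y=1$. A query can also be restricted to a range of an $O(\lambda)$-bit attribute. To do so, repeat each post with every dyadic interval containing its attribute appended to the key, and split the range into $O(\lambda)$ dyadic intervals.

### A.2 Simulation by a transformer

An *ideal network* has constant depth, polylog $H$ and $d$, weights bounded by $T^{O(1)}$, and exact arithmetic. Its scores have the form $\kappa\alpha_{n,i}+\beta_{n,i}$, in the limit $\kappa\to\infty$. On every input, each nonmaximal $\alpha_{n,i}$ must lie at least $T^{-O(1)}$ below $\max_i\alpha_{n,i}$.

**Lemma A.1.** *Every ideal network is approximated within $1/(2T)$, in its outputs and attention weights, by all $p$-bit executions of a transformer with $p=O(\log T)$.*

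*Proof.* Take $\kappa=pT^{O(1)}$. On the ideal states, the nonmaximal positions then receive total attention at most $2^{-p}$. Round the parameters to multiples of $2^{-p}$. All quantities are bounded by $(pT)^{O(1)}$, and on this range each layer is $(pT)^{O(1)}$-Lipschitz in its states and parameters. Since the depth is constant, the accumulated error is at most $(pT)^{O(1)}2^{-p}$. Take $p$ to be a large multiple of $\log T$. ∎

**Lemma A.2.** *Let $F(x[1,n])$ be a list of at most $S$ integers in $[0,n]$. Suppose that for every power of two $T\ge T_0$ a causal program computes it at each processor $n$, with uniform bounds on its resources. Then for every $T$ an ideal network computes its bits at every position $n\le T$.*

*Proof.* We write each intermediate result to fresh coordinates and keep one coordinate equal to $1$. We call $n-i$ the *lag*.

*Local operations.* For an integer $z$, the gate $\mathbb I(z\ge1)$ equals $\operatorname{ReLU}(z)-\operatorname{ReLU}(z-1)$. For a bit $b$ and a real $u\in[0,U]$, the product $bu$ equals $\operatorname{ReLU}(u-U(1-b))$. A head with $\alpha=n-i$ attends to position $1$ and reads the bits of $n$ from the value encoding.

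*Hosts.* Simulate in parallel the programs for all powers of two $T'\in[T_0,2T)$. Position $n$ keeps the answer of the program with $T'/2<n\le T'$. Positions $n\le T_0$ instead fetch their whole prefix and use a fixed depth-two circuit.

Fix one program and write $T$ for $T'$. Place processor $t$ at the *host* position
$$\max\{t,\ T/4+\lceil t/2\rceil\}.$$
This map is nondecreasing, at most two-to-one, greater than $T/4$, and the identity for $t>T/2$. Implement the ranges $[a,b]$ by dyadic tags on the keys. Every post matching a query is then visible under the mask.

Use one head for each pair of a post slot and a query slot, and combine the results locally. Unused post slots have a reserved key. Unused queries are set to zero and their answers are multiplied by zero.

*Min and fetching.* The Hamming distance $\operatorname{Ham}$ between a key and a query is bilinear in their bits and complements. The score
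$$\alpha=-(2qT\operatorname{Ham}+Tv+i)$$
has a unique maximizer. Copy its key and value, and check the key locally. Using positions as keys, a host can also fetch anything held at an earlier position, including $x_t$.

*Pow.* Using lags as keys, a host can read a table of $T\cdot\text{polylog}$ bits stored in the value encodings of the first $T/4$ lags. Store $y^{2^j}\bmod q$ for all allowed $y$ and all $j\le3\lambda+1$. Any power of $y$ is a product of these modulo $q$.

*Reading an integer.* Suppose a host holds reals $u\in[T^{-O(1)},1]$ and $v=Nu$. Here $0\le N<\theta^{h+1}$ is an integer, $\theta=T/4$, and $h$ is constant. Put $z=(N+\frac12)\theta^{-h}-\frac12$. The digit $j^*=\lfloor N/\theta^h\rfloor$ satisfies $|z-j^*|\le\frac12-\frac12\theta^{-h}$.

Following the usual quadratic lookup (e.g., Barceló et al., 2024), give lag $j$ the score
$$\alpha=2j\,uz-j^2u=uz^2-u(j-z)^2 .$$
This is a valid score because $uz$ is linear in $(u,v)$. Its maximizer is $j^*$, with gap at least $u\theta^{-h}$, and this lag is visible to every host. Read its bits from the value encoding, subtract $j^*\theta^hu$ from $v$, and repeat. After $h+1$ steps we have the bits of $N$.

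*Filter.* At position $t$, take $\alpha=\mathbb I(j<4w)$ at lag $j$, with $\beta=\ln r_j$ on these lags, and average the symbols. The result is $g_w(t)/\sum_jr_j$. The host fetches it and reads the integer $g_w(t)$.

*Sum.* Write the index $i$ of a posting processor in base $\lambda$. It has $O(\lambda/\log\lambda)$ digits $i_j$. The querying host computes $Y_j(a)=y^{a\lambda^j}\bmod q$ for all $j$ and $a<\lambda$. The answer is congruent modulo $q$ to the integer
$$E=\sum v\prod_jY_j(i_j),$$
summed over the matching posts. This integer has $O(\lambda^2)$ bits. By Chinese remaindering, it suffices to find it modulo each of the first $O(\lambda^2)$ primes $\pi$.

Fix $\pi$, and replace $v$ and each $Y_j(a)$ by its representative in $[1,\pi]$. The resulting sum $E_\pi$ is at most $T\pi^{O(\lambda/\log\lambda)}=T^{O(1)}$. Use $\alpha=-\operatorname{Ham}$ and $\beta=\sum_j\ln Y_j(i_j)$. The latter is bilinear in one-hot encodings of the digits and of the numbers $Y_j(a)$.

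Position $1$ hosts nothing and serves as a normalizer, as in Weiss et al. (2021). It sets its key bits, their complements and its digit indicators to zero, so it always has $\alpha=\beta=0$. Give it the value $(1,0)$, and give posts the value $(0,v)$. The head returns $(1/Z,E_\pi/Z)$ with $1\le Z\le T^{O(1)}$, from which we read $E_\pi$. ∎

### A.3 Jobs

We refer to processor indices as *times*. A *job of size $M$* is a constant-round computation by $M\cdot\text{polylog}$ workers, who may query one another's posts without any order restriction.

To start a job at time $t_0$, assign its $j$th round to the processors in $(t_0+(j-1)M,t_0+jM]$, and pass on the workers' memories through posts. Keys include a label for the job. The job may use anything posted in earlier rounds by time $t_0$. It ends by time $t_0+cM$, where the absolute constant $c$ bounds the number of rounds in all our jobs. We assume $R\ge2c+2$. Work scheduled after time $T$ is omitted and never used.

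Our jobs form polylog many families. Jobs in one family have a common size $M$ and start at least $M$ apart. Each processor therefore runs polylog many workers.

For a scale $w$ and a deadline $E$, let $\mathcal J(E)$ be the set of maximal dyadic intervals $J$ satisfying
$$|J|\ge w,\qquad \max J+c|J|\le E .$$
These intervals partition the union of the blocks that end by $E-cw$. There are $O(\lambda)$ of them. Indeed, the parent of a maximal $J$ fails the condition, so $E-(2c+1)|J|<\max J\le E-c|J|$. This leaves at most $c+1$ intervals of each length.

## B Anchors

Fix a scale $w$ and a sequence $g:\mathbb Z\to\{0,\dots,T^4-2\}$. We use the following definitions.

- Position $i$ is *fresh* if $g(i)\notin\{g(i-w),\dots,g(i-1)\}$.
- $\mu(e)$ is the least $g(i)$ over fresh $i\in(e-w,e]$, or $T^4-1$ if there is none.
- The *level* $\nu(e)\in[1,4\lambda]$ is the index of the most significant bit in which $\mu(e-1)$ and $\mu(e)$ differ. If they are equal, $\nu(e)=0$.
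- Position $e$ is an *anchor* if $\nu(e)>0$ and $\nu(e)\ge\nu(e')$ whenever $|e'-e|\le w$.

This rule is translation invariant, and the status of $e$ depends only on $g$ on $[e-3w,e+w]$. If each processor $i$ knows $g(i)$, then processor $e+w$ can post the status of $e$ after constantly many rounds of Min queries.

**Lemma B.1.** *Any $w$ consecutive positions contain at most two anchors. Every fresh position is within distance $4\lambda w$ of an anchor.*

*Proof.* For $e\in[a,a+w]$, split $(e-w,e]$ into $(e-w,a]$ and $(a,e]$. The minimum over the first part is nondecreasing in $e$, and the minimum over the second is nonincreasing. Hence $\mu$ is first nondecreasing and then nonincreasing on $[a,a+w]$.

Suppose $(a,a+w]$ contains an anchor of level $\nu$. Then all levels there are at most $\nu$, and all anchors there have level $\nu$. The bits of $\mu$ above $\nu$ are constant on $[a,a+w]$, so bit $\nu$ flips at most once on each monotone part. This gives at most two anchors.

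Now let $i$ be fresh. Then $\mu(i)=g(i')$ for some fresh $i'\in(i-w,i]$. Freshness of $i'$ gives $\mu(i'-1)\ne g(i')$, so some $e\in[i',i]$ has positive level. While the current position is not an anchor, move to a position of higher level within distance $w$. There are fewer than $4\lambda$ moves. ∎

For $g=g_w$, the status of $e$ depends only on $x[e-7w,e+w]$.

**Lemma B.2.** *The coefficients of $g_w$ can be chosen with the following property. Suppose $x,x'\in[S]^{\mathbb Z}$ differ at $e$, and agree on the $4w$ positions before $e$ or on the $4w$ positions after $e$. Then one of them has an anchor within distance $Rw$ of $e$.*

*Proof.* Let $X=(x_{e+a-j})_{0\le a,j<4w}$. The entries of $Xr$ are $g_w(e),\dots,g_w(e+4w-1)$. We claim that some $r\in[Q]^{4w}$, where $Q=2S^8w^2$, makes $Xr$ have more than $w$ distinct entries for every such $X$ of real rank at least $2w$.

Choose $r$ uniformly. Fix $X$ and $2w$ independent rows. If $Xr$ has at most $w$ distinct entries, these rows split into at most $w$ classes on which it is constant. A given partition imposes at least $w$ independent linear equations on $r$, which hold with probability at most $Q^{-w}$. There are at most $S^{8w}$ matrices and $w^{2w}$ partitions. The total failure probability is at most $2^{-w}<1$, proving the claim. For $T\ge T_0$, we have $Q\le T^3$ and $g_w\le T^4-2$.

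Define $X'$ in the same way from $x'$. The matrix $X-X'$ is triangular with nonzero diagonal, so it has rank $4w$. One of the two matrices, say $X$, therefore has rank at least $2w$.

If no position of $[e,e+4w)$ were fresh for $x$, every value of $g_w$ there would be among $g_w(e-w),\dots,g_w(e-1)$. This contradicts the claim. Lemma B.1 now gives an anchor within distance $(4\lambda+4)w\le Rw$ of $e$. ∎

## C Proof of Theorem 4.1

Fix a scale $w$ and use the anchors of $g_w$. An *item* is an anchor $e\in(Rw,T-Rw]$. Its *piece* is $P_e=x[e-Rw,e+Rw]$, of length $\ell=2Rw+1$. Let $\operatorname{id}_w(e)$ be the first item with the same piece as $e$.

### C.1 An expanding hash family

Identify a string of length $\ell\le T$ with the polynomial $f\in\mathbb F_q[z]$ of degree less than $\ell$ that has these coefficients. Put $s=3\lambda$ and
$$h_y(f)=\big(f(y),f'(y),\dots,f^{(s)}(y)\big).$$

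Any processor $t\ge b$ can evaluate $h_y(x[a,b])$ for an allowed $y$. To see this, let $G(z)=\sum_{i=a}^bx_iz^i$. Then
$$y^jG^{(j)}(y)=\sum_{i=a}^b x_i\,i(i-1)\cdots(i-j+1)\,y^i$$
is a Sum query. Leibniz's rule and Pow give the derivatives of $f=z^{-a}G$.

The next lemma is a variant of the expansion theorem of Kalev and Ta-Shma (2022). We adapt their differential-equation argument to allow any set of seeds.

**Lemma C.1.** *For every set $A$ of at most $T$ such polynomials and every $Y\subseteq\mathbb F_q$,*
$$\sum_{y\in Y}|h_y(A)|\ge(|Y|-s\ell)\,|A| .$$

*Proof.* By induction on $|A|$, it suffices to find one $f\in A$ whose hash is unique in $A$ for all but $s\ell$ seeds.

Consider multilinear polynomials $\Phi(Z_0,\dots,Z_s)$ over $\mathbb F_q$ with $\Phi(f,f',\dots,f^{(s)})=0$ in $\mathbb F_q[z]$ for all $f\in A$. This imposes at most $(s+1)\ell|A|<2T^3=2^{s+1}$ linear conditions on $2^{s+1}$ coefficients. A nonzero solution therefore exists. Choose one of least total degree.

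Write $\Phi=UZ_j+V$, where $Z_j$ is the last variable that occurs. Then $U$ and $V$ involve only $Z_0,\dots,Z_{j-1}$, and $U$ is nonzero and has smaller degree than $\Phi$. By minimality, $U(f,f',\dots)$ is a nonzero polynomial for some $f\in A$. It has at most $s\ell$ roots.

Let $y$ be any other point, and suppose $\tilde f\in A$ has $h_y(\tilde f)=h_y(f)$. Differentiating the equation $\Phi=0$ a total of $t$ times gives
$$U\cdot f^{(j+t)}+V_t(f,\dots,f^{(j+t-1)})=0$$
for some polynomial $V_t$. The same equation holds for $\tilde f$, and $U$ has the same nonzero value at $y$ for both. By induction, all derivatives of $f$ and $\tilde f$ agree at $y$. Since $q>\ell$, Taylor's formula gives $\tilde f=f$. ∎

### C.2 Perfect hashing in constantly many rounds

**Lemma C.2.** *Let $J$ be a dyadic interval with $|J|\ge w$. A job of size $|J|$, started at time $\max J+Rw$, builds a dictionary with the following property. A later job of size $w$, given the location of a piece $P$ that it can see, finds the first item of $J$ with piece $P$ or reports that there is none.*

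*Proof.* There are $N\le2|J|/w$ items, located by a minimum and a maximum query in each block. Assume $N\ge1$ and put $D=2s\ell$. Then $D=w\cdot\text{polylog}$ and $ND\le|J|\cdot\text{polylog}$.

*Step 1: choose cells.* Use one worker for each item $e$ and each $y\in[D]$ to compute the *bucket* $(y,h_y(P_e))$. The *load* of a bucket is the number of items in it. The *cell* of a string $P$ is the least loaded of its $D$ buckets, with ties broken by $y$. Let $\rho(P)$ be this load.

List the distinct pieces in $J$ so that their loads satisfy $\rho_1\ge\rho_2\ge\cdots$. By Lemma C.1, the first $j$ of them occupy at least $jD/2$ buckets, each of load at least $\rho_j$. The total load is $ND$, so $\rho_j\le2N/j$.

Suppose cell $C$ is chosen by $n_C$ items having $m_C$ distinct pieces. Each of these pieces has $\rho(P)\ge n_C$. Therefore
$$\sum_Cn_Cm_C\le\sum_j\rho_j\le2N(1+\ln N).\tag{1}$$

*Step 2: estimate $m_C$.* For a seed $y$, we count the distinct values of $h_y$ on a cell as follows. Each item posts its index under $(C,y,h_y(P_e))$. The items that are minimal under their keys then post $1$ under $(C,y)$. Let $\hat m_C$ be the largest count over $y\in[D]$. Lemma C.1 gives $m_C/2\le\hat m_C\le m_C$.

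*Step 3: find a perfect seed.* Repeat the count for every $y\le2D\hat m_C$. There are at least $2s\ell m_C$ such seeds, so by Lemma C.1 the average count is at least $m_C-\frac12$. A seed $y_C$ with the largest count therefore separates all $m_C$ pieces.

By (1), this step needs $\sum_C2D\hat m_Cn_C\le|J|\cdot\text{polylog}$ workers. To allocate them, each item sums the demands of the earlier items, and so obtains an interval of worker indices. It splits this interval into dyadic parts, and posts its index and offset under each part. A worker finds its assignment by querying the dyadic intervals containing its own index.

*Step 4: store the result.* Post $y_C$ under $C$. Post each item $e$ of cell $C$ under $(C,h_{y_C}(P_e))$.

*Lookup.* Use $D$ workers to find the cell $C$ of $P$ from the stored loads. Read $y_C$, and then the least item under $(C,h_{y_C}(P))$. If $P$ occurs in $J$, it has the same cell as its copies, so this item is its first copy. Finally, use $\ell$ workers to compare the returned piece with $P$. Report that there is none if a read or this comparison fails. ∎

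**Lemma C.3.** *A causal program posts $\operatorname{id}_w(e)$ by time $e+2Rw$, for every scale $w$ and every item $e\le T-2Rw$.*

*Proof.* Build all the dictionaries of Lemma C.2. For each block $J_0$, put $E=\max J_0+cw$. The $O(\lambda)$ intervals of $\mathcal J(E)$ partition $[1,\max J_0]$, and their dictionaries are complete by time $E+Rw$.

At that time, start a job of size $w$. It looks up each item $e\in J_0$ in all these dictionaries in parallel and posts the least answer. It ends by time $E+Rw+cw\le e+2Rw$. ∎

### C.3 Naming every substring

**Proposition C.4.** *For each input there are polylog-bit names $\Delta(a,b)$ such that $\Delta(a,b)=\Delta(a',b')$ if and only if $x[a,b]=x[a',b']$. After the program of Lemma C.3, any processor $t\ge b$ can compute $\Delta(a,b)$ in constantly many rounds.*

*Proof.* First let $1\le a\le b$. Define the *depth* of $e\in[a,b]$ as $\min\{e-a,b-e\}$. The name $\Delta(a,b)$ consists of:

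- the length $b-a+1$;
- the symbols at depth less than $3R$;
- for each scale $w$, the ordered list of pairs $(e-a,\operatorname{id}_w(e))$ over the anchors $e$ with depth in $[2Rw,7Rw]$.

By Lemma B.1, each list has $O(R)$ entries, which can be found by minimum and maximum queries on intervals of length $w$. Every listed anchor is an item with $e+2Rw\le b$, so its identifier is available.

Equal substrings have equal names, because the status and the piece of a position at depth at least $2Rw$ are determined by the substring.

Conversely, suppose two different substrings have equal names. Align them, and take a disagreement of least depth $D_0$. Then $D_0\ge3R$, so some scale satisfies $3Rw\le D_0<6Rw$. By minimality, the substrings agree on the $4w$ positions on the outer side of this disagreement.

Extend both substrings arbitrarily and apply Lemma B.2. One of them has an anchor within distance $Rw$ of the disagreement. Its depth lies in $[2Rw,7Rw]$, so it does not depend on the extension and is listed. The other substring has an anchor with the same offset and identifier, and hence the same piece. This piece covers the disagreement, a contradiction.

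If the substring is empty or reaches into the zero padding, name it by its length together with the name of its nonzero part, if any. ∎

**Proof of Theorem 4.1.** For $n<k$, put $F(n)=n$. For $n\ge k$, processor $n$ posts $n$ under $\Delta(n-k+1,n)$, and lets $F(n)$ be the least value under this key. Thus $F(n)$ is the end of the first occurrence of the current context, and does not depend on $T$. For $i<n$, we have $F(i)=F(n)$ exactly when $\operatorname{lcs}(i,n)\ge k$.

By Lemma A.2, an ideal network computes $F$. One further layer copies $F(i-1)$ to position $i$, with $F(0)=0$. The last layer uses
$$\alpha_{n,i}=-\operatorname{Ham}(F(i-1),F(n)),\qquad\beta_{n,i}=0,$$
with the one-hot encoding of $x_i$ as its value. This is a $k$th-order induction head, and its output is the conditional $k$-gram. Apply Lemma A.1. ∎

## D Proof of Theorem 4.2

We show that processor $n$ can compute $k^*(n)$, and then $N_a(n,k)$ for any order $k$ of its choice.

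For every $k\le64R$ and every power of two $k$, processor $i+1$ posts $1$ under $(\Delta(i-k+1,i),x_{i+1})$. This gives the counts for these orders. It also determines $k^*(n)$, or else a power of two $m\ge32R$ with $m\le k^*(n)<2m$.

We treat all powers of two $m\in[32R,T]$ in parallel. Fix one, and call $i<n$ a *candidate* if $\operatorname{lcs}(i,n)\ge m$. There are two tasks:

- For a given $k\in[m,2m)$, count the candidates with $\operatorname{lcs}(i,n)\ge k$ according to their next symbol.
- Find the largest $\operatorname{lcs}(i,n)$ over the candidates, given that it is less than $2m$.

### D.1 Reduction to a sparse set of positions

Let $w$ be the largest power of two that is at most $m/(32R)$. Apply the anchor rule to a new sequence: $g(j)$ is the least $j'\ge0$ such that the windows of length $2w$ ending at $j$ and $j'$ are equal. Proposition C.4 lets processor $j$ compute it. Within the given input, the anchor status of $e$ is determined by $x[e-5w,e+w]$.

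Call a position *special* if it is an anchor, or if it is fresh and the next $w$ positions are not. By Lemma B.1, a block has at most three special positions. Whether $e$ is special is known at time $e+w$.

For $i\ge m$, define $e(i)$ as follows.

- **Type I.** If $[i-3m/4,i-m/4]$ contains an anchor, let $e(i)$ be the last one.
- **Type II.** Otherwise, let $e(i)$ be the last fresh position that is at most $i-m/2$. It exists because position $1$ is fresh.

In type II, Lemma B.1 shows that no position within distance $w$ of $i-m/2$ is fresh. Thus $e(i)$ is special in both cases. Processor $i$ finds it by a maximum query. Put $\delta(i)=i-e(i)$.

**Lemma D.1.** *Processor $n$ can compute an integer $\gamma$ such that, for every candidate $i$,*
$$\operatorname{lcs}(i,n)=\begin{cases}\min\{\delta(i),\delta(n)\}+\gamma&\text{if }\delta(i)\ne\delta(n),\\ \delta(n)+\operatorname{lcs}(e(i),e(n))&\text{if }\delta(i)=\delta(n).\end{cases}$$

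*Proof.* The last $m$ symbols determine the type, so $i$ and $n$ have the same type. In type I these symbols also determine $\delta$, which is less than $m$. The second formula follows.

For type II, say that $\sigma\in[1,w]$ *fits* $j$ if $x_t=x_{t-\sigma}$ for all $t\in(j-2w,j]$. A position is fresh exactly when nothing fits it. Let $\sigma$ be the least shift that fits $j$, and suppose $\sigma'$ fits $j-1$. Then
$$x_j=x_{j-\sigma}=x_{j-\sigma-\sigma'}=x_{j-\sigma'},$$
so $\sigma'$ fits $j$ and $\sigma'\ge\sigma$. With $u=j-2w$, we also get
$$x_u=x_{u+\sigma'}=x_{u+\sigma'-\sigma}=x_{u-\sigma},$$
so $\sigma$ fits $j-1$. The least fitting shift is therefore constant along a run of nonfresh positions.

Let $\sigma$ be the least shift that fits $n-m/2$, found by a maximum query under the key $g(n-m/2)$. It is determined by the last $m$ symbols, so it is the same for $i$. It fits every position of $(e(n),n-m/2]$ and does not fit $e(n)$. Reading backwards from $n-m/2$, the rule $x_{t-\sigma}=x_t$ thus first fails at $t=e(n)-2w+1$.

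The symbol $x_{t-\sigma}$ that breaks the rule is at distance $\delta(n)+\gamma$ from $n$, where $\gamma=2w+\sigma-1$. The same statement holds for $i$. The two suffixes agree at all distances less than $\min\{\delta(i),\delta(n)\}+\gamma$, and they disagree at that distance if only one of them breaks the rule there. This proves both formulas. ∎

Processor $i+1$ posts under $(\Delta(i-m+1,i),x_{i+1})$, with attribute $\delta(i)$. By Lemma D.1, range queries solve both tasks for candidates with $\delta(i)\ne\delta(n)$. They also count the candidates with $\delta(i)=\delta(n)\ge k$, all of which have $\operatorname{lcs}(i,n)\ge k$.

It remains to treat candidates with $\delta(i)=\delta(n)<2m$, according to the value of $\operatorname{lcs}(e(i),e(n))$.

### D.2 Labels for the sparse positions

Let $J$ be a dyadic interval with $|J|\ge w$. Let $\mathcal E_J$ be the set of special positions in $[\min J-2m,\max J-m/4]$. It contains $e(i)$ for every $i\in J$ with $\delta(i)<2m$. Since $m<64Rw$, we have $m|\mathcal E_J|\le|J|\cdot\text{polylog}$.

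For any special $e$ and $0\le t\le2m$, let $W_J(e,t)$ count the $e'\in\mathcal E_J$ whose last $t$ symbols equal those at $e$. This count is nonincreasing in $t$. A job of size $|J|$ makes these counts available by posting $1$ under $\Delta(e'-t+1,e')$ for every $e'$ and $t$.

For each integer $z\ge0$, the values of $t$ with $2^z\le W_J(e,t)<2^{z+1}$ form an interval. If it is nonempty, write it as $[t^-,t^+]$ and give $e$ an *entry* with
$$\text{tag }\big(z,\Delta(e-t^-+1,e)\big)\quad\text{and}\quad\text{reach }t^+.$$
The *$J$-label* of $e$ is the list of its at most $\lambda+1$ entries. It is computed in constantly many rounds by $2m+1$ workers.

**Lemma D.2.** *Let $e'\in\mathcal E_J$ and $2^z\le W_J(e,t)<2^{z+1}$. Then $e$ and $e'$ have the same last $t$ symbols if and only if $e'$ has an entry of reach at least $t$ with the same tag as entry $z$ of $e$.*

*Proof.* If the last $t$ symbols agree, the counts for $e$ and $e'$ agree at all lengths up to $t$. This gives the required entry.

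Conversely, suppose the entry exists. The two suffixes of length $t$ each have count at least $2^z$. They extend a common suffix of length $t^-$ whose count is less than $2^{z+1}$. They must therefore be equal. ∎

To *register* $i\in J$, where $i\ge m$ and $\delta(i)<2m$, post each entry of the $J$-label of $e(i)$ under
$$\big(\Delta(i-m+1,i),\ \delta(i),\ x_{i+1},\ \text{tag}\big),$$
with its reach as the attribute.

Suppose processor $n$ knows the $J$-label of $e(n)$. For $t=k-\delta(n)>0$, Lemma D.2 counts the required candidates in $J$ with one range query per next symbol. If no entry covers $t$, then $W_J(e(n),t)=0$ and the count is zero.

The lemma also gives the largest $\operatorname{lcs}(e(i),e(n))$ among these candidates. For each entry of $e(n)$ with a matching post, take the smaller of its own reach and the largest matching reach. Then maximize over the entries.

### D.3 Scheduling

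We use three kinds of jobs, omitting intervals that end before $m$.

1. For each dyadic $J$ with $|J|\ge w$, a *late job* of size $|J|$ starts at time $\max J+1$. It computes the counts and labels for $\mathcal E_J$, and registers the positions of $J$.
2. For each block $J$, an *early job* of size $w$ starts at time $\max J-m/4+w$, when $\mathcal E_J$ is known. It computes the counts and labels by time $\min J-m/8$. Each $i\in J$ is then registered, under this job's keys, by processor $i+1$.
3. For each block $J_0$, partition $[1,\max J_0]$ into the intervals of $\mathcal J(\min J_0-m/8-1)$ and $O(R)$ remaining blocks. Use late jobs for the former and early jobs for the latter. All have ended by time $\min J_0-m/8$. At that time, a job of size $w$ starts computing the $J$-label of every $e\in\mathcal E_{J_0}$ for every part $J$. It ends before $\min J_0$.

A processor $n\in J_0$ with $\delta(n)<2m$ can now read all the labels it needs. Among the jobs chosen for its partition, it sees exactly one registration of each eligible $i<n$, and none with $i\ge n$. Summing counts and maximizing lengths over the parts completes both tasks.

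Thus a causal program computes $(N_a(n,k^*(n)))_{a\in[S]}$, which we set to zero when the $\infty$-gram is undefined. Lemma A.2 gives an ideal network for these integers. A threshold circuit normalizes them to accuracy $1/(2T)$, and the linear readout converts the resulting bits to real numbers. Apply Lemma A.1. ∎

## E Proof of Theorem 5.1

Let $A\subseteq\{1,2\}^{k-1}$ have $N$ elements, where
$$N\le N_0=\min\{\lfloor2^{(k-1)/2}\rfloor,\ \lfloor T/(k+1)\rfloor-2\}.$$
Alice holds a prefix made of the words $3\,u\,1$ for $u\in A$, in lexicographic order. Bob holds the suffix $3\,y\,2\,3\,y$, of length $2k+1$, where $y\in\{1,2\}^{k-1}$. The total length is at most $T$.

The final context $3\,y$ has occurred before, so the conditional $k$-gram is defined. It gives symbol $1$ probability $1/2$ if $y\in A$, and $0$ otherwise. The $\infty$-gram is the same, because only the last $3$ is preceded by a $2$. Hence the predictions for all $y$ determine $A$. Any encoding from which they can be recovered needs, for some $A$, at least
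$$\log_2\binom{2^{k-1}}N\ge N(k-1)/2\tag{2}$$
bits.

**Summaries.** Round every layer output to a multiple of $2^{-p}$. Alice's states then depend only on $A$, and each state has $O(dp)$ bits. For one head, one position of Bob and one state at that position, Alice's *summary* consists of:

- the logarithm of the average exponentiated score over her positions;
- the softmax average of her values.

Both are rounded to accuracy $2^{-2p-1}$. Whenever the state occurs in an execution, these numbers are bounded by $2^p$; otherwise Alice may send anything. A summary therefore takes $O(dp)$ bits.

The head output is a convex combination of Alice's average and Bob's. The coefficient is a $\frac14$-Lipschitz function of the logarithm in the summary. Bob thus recovers the head output within $2^{-p}$, and his simulation is a $p$-bit execution.

**Part (a).** Take $N=\min\{k,N_0\}$. In layer $1$, each of Bob's positions has one of three states. In a position-only layer, Alice sends her weighted contribution to the output, which does not depend on Bob's state. So a message of $O(kLHdp)$ bits, independent of $y$, lets Bob simulate layers $1,\dots,L-1$ for every $y$. Let $\mathbf z(y)$ be the resulting state at the final position.

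For each $y\in A$, append $\mathbf z(y)$ and Alice's last-layer summaries for that state. This adds $O(NHdp)$ bits.

The resulting description determines $A$. Given $y$, compute $\mathbf z(y)$. If it is not listed, then $y\notin A$. If it is listed, complete the execution and test whether the prediction for symbol $1$ exceeds $1/4$. Since $N\le k$, the description has $O(kLHdp)$ bits. By (2),
$$LHdp=\Omega(N)=\Omega(\min\{k,T/k\}).$$

**Part (b).** Take $N=N_0$. List Alice's summaries for every layer, head, position of Bob and possible state. This takes $kLH\,2^{O(dp)}$ bits and lets Bob simulate every $y$. By (2), $LH\,2^{O(dp)}=\Omega(N_0)$. Taking logarithms gives the claim. ∎
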